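# Approximating Every Mitigation Contribution in Polynomial Time

Claude

*Autonomous unpublished manuscript*

**Abstract.** A platform that pays influencers to counter misinformation must decide how much of the observed outcome each of them produced. Wang, Miao, Wu, Wang and Zhang (SIGMOD 2026) formalized this as *mitigation contribution allocation* (MCA) under the competitive independent cascade model, where the campaign and activation time of every activated node are observed. Their algorithm, VG-App, has a relative-error guarantee, but its sample size is inversely proportional to the contribution being estimated. We show that it can take exponential time, and we give a fully polynomial randomized approximation scheme for MCA. Suppose the observation-driven graph has $n$ nodes, $m$ edges and $k$ truth seeds. For arbitrary edge and tie-breaking probabilities, our algorithm estimates all contributions within a factor $1\pm\epsilon$, with probability at least $1-\delta$, using
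$$O\big(n^2(m\log n+k^2\epsilon^{-2})\log(2k/\delta)\big)$$
unit-cost operations in the worst case. A first pass, independent of $\epsilon$, builds a coarse table of joint reachability probabilities. A second pass uses the table to guide a branching process of small variance.

**Key words:** misinformation mitigation; Shapley value; approximation algorithm.

## 1 Introduction

A social network can respond to misinformation by recruiting influencers to spread the truth [2]. Once the campaign ends, their payments should reflect what each achieved. The platform usually sees who adopted which message and when, but it does not see which transmissions succeeded.

Wang et al. [1] introduced the MCA problem for this setting. The reward for each protected user is split equally among the truth seeds that reached that user, and this split equals the Shapley value. The task is to compute each seed's expected share $\mu_s$ conditioned on the observation. Their main theorem [1, Theorem 4.1] states that VG-App returns an $(\epsilon,\delta)$-estimate of each $\mu_s$. Its expected running time is
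$$O\big(kmB\,\epsilon^{-2}\log(2/\delta)\big),\qquad B=\max_s b_s/\mu_s, \tag{1}$$
where $b_s$ bounds the contribution of $s$ in any single cascade.

The ratio $B$ can be exponential in $n$, even with two truth seeds and the inverse-in-degree probabilities used in [1] (Proposition 5.1). Thus (1) leaves open whether MCA can be approximated in polynomial time. We prove that it can.

**Challenges.** There are two obstacles.

- *Challenge I: Two rare and dependent paths.* A seed earns credit at a user only if both that seed and the misinformation have a path to the user. Conditioning on the observation can make these events almost mutually exclusive. Consider a node that adopted the truth and has two incoming truth edges of probability $p$. Each is live with posterior probability $1/(2-p)$, but both are live only with probability $p/(2-p)$. So estimates for single paths do not determine the contribution, even approximately.
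- *Challenge II: The cost of precision.* A seed's share of a user ranges from $1/k$ to $1$. Even with a sampler for the rare event, direct averaging takes on the order of $k/\epsilon^2$ samples. We want to avoid repeating an expensive computation that many times.

**Our solution.** We rewrite MCA as a joint reachability problem in a layered network with independent parent sets. Pair-Witness Sampling (PW-Sampling) then traverses this network from the users to the seeds, keeping weighted samples for each pair of nodes in a level. Its output estimates every joint reachability query with constant relative variance. Our main algorithm, PW-App, traverses the network in the opposite direction and uses this output only to decide where to place samples. Errors in the table therefore do not limit the final accuracy.

**Contributions.** Let $w\le n$ be the largest number of nodes that share a timestamp.

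- PW-App estimates all contributions simultaneously in worst-case time $O\big((nwm\log n+k^2n^2\epsilon^{-2})\log(2k/\delta)\big)$ in the unit-cost model (Theorem 4.3). The bound does not depend on the probabilities, the rewards or the contributions.
- On rational inputs, MCA has a fully polynomial randomized approximation scheme (FPRAS) in the bit model as well (Corollary 3.5). To our knowledge, this is the first FPRAS for MCA. Exact computation is #P-hard (Proposition 2.2).
- Combining PW-App with a linear-time cascade sampler keeps this worst-case bound, and the expected time is then also within a constant factor of (1) or better on every instance (Corollary 5.2).

**Roadmap.** Section 2 defines and reformulates the problem. Sections 3 and 4 develop PW-Sampling and PW-App. Section 5 compares the result with VG-App, Section 6 discusses related work and the origins of our techniques, and Section 7 concludes.

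## 2 Preliminaries

Table 1 collects the main notation.

*Table 1. Frequently used notation*

| Notation | Description |
|---|---|
| $n,m,k,w$ | nodes, edges, truth seeds and width of $G[\mathcal T]$ |
| $\mu_s$ | expected contribution of seed $s$ given $\mathcal T$ |
| $V_j,\ n_j,\ m_j$ | level $j$ of the layered network, its size, its number of outgoing arcs |
| $H,\ N$ | last level and number of nodes of the layered network |
| $P_z,\ A_j$ | parent set of $z$, nodes of level $j$ reached from the root |
| $F(C),\ \hat F(C)$ | joint reachability probability of a query $C$, its estimate |

### 2.1 Diffusion and Contribution

We use the model of [1]. In a directed graph $G$, disjoint seed sets $S_M$ and $S_T$ start the misinformation campaign $M$ and the truth campaign $T$ at time $0$. A node $u$ activated at time $t$ makes one independent attempt on each inactive outgoing neighbor $v$. With probability $p(u,v)$ the edge is *live* and delivers the campaign of $u$ at time $t+1$. A node that receives one campaign adopts it. A node $v$ that receives both adopts $T$ with probability $p_T^v$, and $M$ with probability $p_M^v=1-p_T^v$.

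A *cascade* $\omega$ records the adopted campaigns and the live edges. An *observation* $\mathcal T$ records the campaign and timestamp $t(v)$ of every activated node. We assume $\Pr[\mathcal T]>0$. The *observation-driven graph* $G[\mathcal T]$ consists of the activated nodes and the edges $\langle u,v\rangle$ with $t(v)=t(u)+1$. It is extracted in linear time, and we take it as the input. Isolated seeds contribute nothing and are removed, so $n\le 2m$.

The following quantities are those computed in [1, Algorithm 1].

- $R_\omega$ is the set of non-seed nodes reachable from $S_M$ along live edges.
- $M_\omega(v)$ is the set of truth seeds with a live path to $v$ on which every node before $v$ adopted $T$.
- The reward $\rho^v_\omega$ is $\Delta$ if $v$ adopted $T$, is $\Lambda$ if $v$ adopted $M$ after receiving both campaigns, and is $0$ otherwise. Here $0\le\Lambda<\Delta$.

The contribution of $s\in S_T$ is
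$$\sigma_\omega(s)=\sum_{v\in R_\omega:\ s\in M_\omega(v)}\frac{\rho_\omega^v}{|M_\omega(v)|}.$$

For an activated non-seed $v$ with campaign $c(v)$, call an incoming edge in $G[\mathcal T]$ *supporting* if its source adopted $c(v)$, and *opposing* otherwise. Put
$$y_v=1-\prod_{\langle u,v\rangle\text{ opposing}}(1-p(u,v)),\qquad q_v=\frac{p^v_{c(v)}\,y_v}{p^v_{c(v)}\,y_v+1-y_v}.$$
The next lemma restates [1, Lemmas 3.4–3.6].

**Lemma 2.1.** *Given $\mathcal T$, the sets of live supporting edges and live opposing edges of all activated non-seeds are mutually independent. The supporting set of $v$ has its prior law conditioned on being nonempty. The opposing set is nonempty with probability $q_v$, and in that case it also has its prior law conditioned on being nonempty.*

*Proof.* Consider the joint probability of $\mathcal T$ and a set of live edges of $G[\mathcal T]$. The attempts outside $G[\mathcal T]$ must fail, which gives a constant factor. Each activated non-seed $v$ gives the prior probability of its incoming edge states, times the probability that it adopts $c(v)$. The latter is $0$ if no supporting edge is live, $p^v_{c(v)}$ if edges of both kinds are live, and $1$ otherwise. This product factorizes as claimed. ∎

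### 2.2 Problem Definition

**Problem statement.** Given $\mathcal T$ and $\epsilon,\delta\in(0,1)$, estimate $\mu_s=\mathbb E[\sigma_\omega(s)\mid\mathcal T]$ for every $s\in S_T$. We require that, with probability at least $1-\delta$, all $k$ estimates satisfy $|\hat\mu_s-\mu_s|\le\epsilon\mu_s$.

Unless stated otherwise, arithmetic operations and draws of uniform or exponential variables have unit cost. We sample from weighted lists by the alias method, which takes linear preprocessing time and constant time per draw.

A standard reduction shows that exact computation is hard. Essentially the same gadget is used for influence spread in [20].

**Proposition 2.2.** *Computing $\mu_s$ exactly is #P-hard, even with one seed per campaign and timestamps at most $3$.*

*Proof.* It is #P-hard to compute the number $I$ of independent sets of a bipartite graph with sides $X,Y$ and no isolated vertices [14]. Direct its edges from $X$ to $Y$ and give them probability $1$. Add a truth seed $s$, a misinformation seed $z$, and a node $v$. Add edges of probability $1$ from $s$ to all of $X$, and a separate three-edge path from $s$ to $v$ whose edges have probability $1$. Add edges of probability $1/2$ from $z$ to all of $X$ and from all of $Y$ to $v$.

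Let the truth win all ties, and let $\Delta=1$. Only one observation is possible, and in it every non-seed adopts $T$. We have $v\notin R_\omega$ exactly when the vertices of $X\cup Y$ whose probability-$1/2$ edge is live form an independent set. Hence
$$\mu_s=\frac{|X|}2+\sum_{y\in Y}\big(1-2^{-\deg y}\big)+1-\frac{I}{2^{|X|+|Y|}},$$
with degrees taken in the bipartite graph. This determines $I$. ∎

### 2.3 Connection to Joint Reachability

Give an activated non-seed $v$ the weight $a_v=\Delta$ if it adopted $T$, and $a_v=\Lambda q_v$ otherwise. Let $U$ be the set of nodes of positive weight, and let $Z=\sum_{v\in U}a_v$. If $U$ is empty, all contributions are zero, so assume it is not.

Put $H=1+\max_{v\in U}t(v)$, and place each $v\in U\cup S_T$ in level $H-t(v)$. Each of the levels $1,\dots,H-1$ meets $U$, because every node of $U$ has an incoming neighbor that adopted $T$. Add auxiliary nodes $o_0,\dots,o_{H-2}$ and $f_2,\dots,f_H$, whose subscripts are their levels. Write $o=o_0$ and $f=f_H$. The levels then run from $V_0=\{o\}$ to $V_H=S_T\cup\{f\}$.

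Each $z\in V_j$ with $j<H$ independently draws a *parent set* $P_z\subseteq V_{j+1}$, as follows.

- If $z\in U$ adopted $T$, then $P_z$ consists of the sources of its live supporting edges, together with $f_{j+1}$ if an opposing edge is live. The edges have the law in Lemma 2.1.
- If $z\in U$ adopted $M$, then $P_z$ consists of $f_{j+1}$ and the sources of its live opposing edges, conditioned on at least one such edge being live.
- $P_{f_j}=\{f_{j+1}\}$.
- Let $Z_j$ be the total weight in levels $j$ and above. The set $P_{o_j}$ is $\{v\}$ with probability $a_v/Z_{j+1}$ for each $v\in U\cap V_{j+1}$, and is $\{o_{j+1}\}$ with probability $Z_{j+2}/Z_{j+1}$. The last probability is zero when $j=H-2$.

Write $u\leadsto X$ if some node of $X$ can be reached from $u$ by following zero or more parent links. Let $A_0=\{o\}$ and $A_{j+1}=\bigcup_{z\in A_j}P_z$. Define
$$g_s=\begin{cases}1/(|A_H|-1)&\text{if } s,f\in A_H,\\ 0&\text{otherwise.}\end{cases}$$

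**Lemma 2.3.** *For every truth seed $s$, we have $\mu_s=Z\,\mathbb E[g_s]$.*

*Proof.* The chain $o_0,o_1,\dots$ enters $U$ at $v$ with probability $a_v/Z$. Condition on this choice. From then on, the only non-auxiliary nodes reached are nodes that adopted $T$.

Suppose $v$ adopted $T$. Then $A_H\cap S_T=M_\omega(v)$. We claim that $f\in A_H$ exactly when $v\in R_\omega$. On a live path from $S_M$ to $v$, the edge leaving the last $M$-node is a live opposing edge of a reached node, so $f\in A_H$. Conversely, any such edge extends to a live path from $S_M$ to $v$, since every $M$-node is reachable from $S_M$. Thus the expected credit of $s$ at $v$ is $a_v\mathbb E[g_s\mid v]$.

Suppose $v$ adopted $M$. Then $v\in R_\omega$ and $f\in A_H$ always hold. The reward is $\Lambda$ when an opposing edge is live, which has probability $q_v$, and is zero otherwise. Given that event, $M_\omega(v)$ has the law of $A_H\cap S_T$. The expected credit is again $a_v\mathbb E[g_s\mid v]$.

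Nodes outside $U$ give no credit. Summing over $v\in U$ proves the lemma. ∎

Let $D(z)$ be the list of candidate parents of $z$. Put $n_j=|V_j|$, $N=\sum_j n_j$ and $m_j=\sum_{z\in V_j}|D(z)|$. Then
$$N=O(n),\qquad \sum_j m_j=O(m),\qquad n_j\le w+2,\qquad m_j\le n_jn_{j+1}. \tag{2}$$

For $X,Y\subseteq V_{j+1}$, the *type* of $z\in V_j$ with respect to $(X,Y)$ is the pair of bits recording whether $P_z$ meets $X$ and whether it meets $Y$. Subsets of a level are stored as bit arrays.

**Lemma 2.4.** *In time $O(|D(z)|)$ one can compute the law of the type of $z$, and draw $P_z$ conditioned on any set of types of positive probability.*

*Proof.* For an auxiliary node, scan its possible choices. For $z\in U$, the set $P_z$ comes from independent coins, conditioned on containing a node other than $f_{j+1}$. Track this condition and the two type bits. Their joint law on every prefix of the coins is computed by a dynamic program with eight states. Tracing the program backwards gives the conditional sample. ∎

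## 3 Pair-Witness Sampling

A *query at level $j$* is a pair $C=(X,Y)$ of subsets of $V_j$. Its value is
$$F(C)=\Pr[A_j\cap X\ne\emptyset\text{ and }A_j\cap Y\neq\emptyset].$$
This section builds one table that estimates these values, however small they are.

### 3.1 Motivation and General Idea

A *state* at level $j$ is a pair $(\tau,A)$ with $A\subseteq V_j$ and $\tau=(u,v)\in A\times A$. We allow $u=v$. Define the measure $\nu_j(\tau,A)=\Pr[A_j=A]$. For a measure $\lambda$ and a function $\phi$ on states, write $\lambda(\phi)=\sum\lambda(\tau,A)\phi(\tau,A)$.

For a query $C=(X,Y)$, set
$$\psi_C(\tau,A)=\begin{cases}\dfrac1{|A\cap X|\,|A\cap Y|}&\text{if }\tau\in X\times Y,\\[2mm] 0&\text{otherwise.}\end{cases}$$
Then $\nu_j(\psi_C)=F(C)$. When $C=(\{u\},\{v\})$, the function $\psi_C$ is the indicator $\chi_\tau$ that the pair of the state is $\tau=(u,v)$. In this case we write $\pi_\tau=F(C)=\Pr[u,v\in A_j]$.

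We keep equally many samples for each pair in a level, so that rare pairs are represented as well as common ones. To avoid double counting, we give each pair a unique predecessor. Fix an order on each level. Given $A$ and its parent sets, put $A'=\bigcup_{z\in A}P_z$. The *owner* of $x\in A'$ is the first $z\in A$ with $x\in P_z$. The *successors* of $((u,v),A)$ are the states $((x,y),A')$ such that $u$ owns $x$ and $v$ owns $y$.

Let $Q$ be the kernel for which $Q\phi(\tau,A)$ is the expected sum of $\phi$ over the successors of $(\tau,A)$. Each pair in $A'\times A'$ succeeds exactly one pair in $A\times A$, so
$$\nu_{j+1}(\phi)=\nu_j(Q\phi). \tag{3}$$

The *background* of a state $((u,v),A)$ is $\xi=(P_z)_{z\in A\setminus\{u,v\}}$. Let $Q^\xi$ be the kernel $Q$ conditioned on $\xi$. The algorithm samples the background and integrates over $P_u$ and $P_v$ exactly. It therefore never waits for a rare edge at $u$ or $v$ to appear.

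### 3.2 Detailed Implementation

Put $K_j=\lceil N/n_j\rceil$, so that $\sum_{j=0}^H1/K_j\le1$.

> **Algorithm 1: PW-Sampling**
>
> Let $\lambda_0=\nu_0$. For $j=0,\dots,H$:
>
> 1. For each $\tau\in V_j\times V_j$ with $\lambda_j(\chi_\tau)>0$, draw $K_j$ independent states from $\lambda_j$ conditioned on having pair $\tau$. Give each the mass $\lambda_j(\chi_\tau)/K_j$. Call the resulting measure $\lambda_j^*$.
> 2. If $j<H$, draw an independent background $\xi$ for each sampled state $(\tau,A)$. Let $\lambda_{j+1}$ be the sum of the measures $Q^\xi((\tau,A),\cdot)$, each multiplied by the mass of its sample.
>
> Return $\lambda_0^*,\dots,\lambda_H^*$.

The measure $\lambda_{j+1}$ is stored implicitly. For each sample $((u,v),A)$, store the union of its background sets. For each $x\in V_{j+1}$, also store the first background node whose parent set contains $x$, if there is one.

Now take $(x,y)\in D(u)\times D(v)$, and consider the event that $u$ owns $x$ and $v$ owns $y$. It is impossible if a background node before $u$ has parent $x$, or a background node before $v$ has parent $y$. Otherwise it is the conjunction of
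$$x\in P_u,\qquad y\in P_v,\qquad y\notin P_u\ \text{ if }u<v,\qquad x\notin P_v\ \text{ if }v<u.$$
These are conditions on the types of $u$ and $v$ with respect to $(\{x\},\{y\})$. We tabulate all such type laws in advance, so the probability of the event is available in constant time.

Append to the list of $(x,y)$ a record that points to the sample and is weighted by its mass times this probability. The total weight of the list is $\lambda_{j+1}(\chi_{(x,y)})$. To draw a state with pair $(x,y)$, choose a record by weight, draw $P_u$ and $P_v$ under its conditions, and add the stored union. This takes $O(n_{j+1})$ time.

### 3.3 Theoretical Analysis

**Correctness.** The first lemma bounds the effect of one sample on a later query.

**Lemma 3.1.** *Let $C=(X,Y)$ be a query at level $l$, and let $(\tau,A)$ be a state at level $j<l$ with $\tau=(u,v)$. Put $r_\tau=\Pr[u\leadsto X\text{ and }v\leadsto Y]$. For every background $\xi$,*
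$$Q^\xi Q^{l-j-1}\psi_C(\tau,A)\le r_\tau\qquad\text{and}\qquad\pi_\tau r_\tau\le F(C).$$

*Proof.* Fix all parent sets in levels $j,\dots,l-1$. The descendants of $(\tau,A)$ at level $l$ have a common set. Their pairs are distinct, because predecessors are unique. Hence their $\psi_C$-values sum to at most $1$, and the sum is zero unless $u\leadsto X$ and $v\leadsto Y$.

This last event depends only on $P_u$, $P_v$ and the levels after $j$. It is independent of $\xi$, which gives the first inequality. It is also independent of the event $u,v\in A_j$. The two events together imply that $A_l$ meets both $X$ and $Y$, which gives the second inequality. ∎

The proof uses no correlation inequality between the two paths. This is how we avoid the difficulty in Challenge I.

Put $\Gamma_l=\prod_{j<l}(1+1/K_j)$. Then $\Gamma_l\le e$ for all $l\le H+1$.

**Lemma 3.2.** *For every level $l$, every query $C$ at that level, and every function $\phi\ge0$ on its states,*
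$$\mathbb E\lambda_l(\phi)=\mathbb E\lambda_l^*(\phi)=\nu_l(\phi), \tag{4}$$
$$\mathbb E[\lambda_l(\psi_C)\lambda_l(\phi)]\le\Gamma_lF(C)\nu_l(\phi), \tag{5}$$
$$\mathbb E[\lambda_l^*(\psi_C)^2]\le eF(C)^2. \tag{6}$$

*Proof.* Let $\mathcal F_j$ be the history up to the construction of $\lambda_j$. By construction, $\mathbb E[\lambda_j^*\mid\mathcal F_j]=\lambda_j$ and $\mathbb E[\lambda_{j+1}(\phi)\mid\mathcal F_j]=\lambda_j(Q\phi)$. Together with (3), this proves (4).

We prove (5) by strong induction on $l$. It is an equality for $l=0$. For $l>0$ and $j\le l$, put $\psi_j=Q^{l-j}\psi_C$ and $\phi_j=Q^{l-j}\phi$. Both $\lambda_j(\psi_j)$ and $\lambda_j(\phi_j)$ are martingales in $j$.

Given $\mathcal F_j$, the samples at level $j$, each with its background, are independent. Consider one of the $K_j$ samples with pair $\tau$. By Lemma 3.1, it adds at most $r_\tau\lambda_j(\chi_\tau)/K_j$ to $\lambda_{j+1}(\psi_{j+1})$. It adds to $\lambda_{j+1}(\phi_{j+1})$ a nonnegative amount of mean $\lambda_j(\chi_\tau\phi_j)/K_j$. Therefore
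$$\operatorname{Cov}\big(\lambda_{j+1}(\psi_{j+1}),\lambda_{j+1}(\phi_{j+1})\mid\mathcal F_j\big)\le\frac1{K_j}\sum_\tau r_\tau\,\lambda_j(\chi_\tau)\,\lambda_j(\chi_\tau\phi_j).$$

Apply the induction hypothesis at level $j$ to the query defining $\chi_\tau$ and the function $\chi_\tau\phi_j$. By Lemma 3.1 and (3), the expectation of the right side is at most
$$\frac{\Gamma_j}{K_j}\sum_\tau r_\tau\pi_\tau\,\nu_j(\chi_\tau\phi_j)\le\frac{\Gamma_j}{K_j}F(C)\nu_j(\phi_j)=\frac{\Gamma_j}{K_j}F(C)\nu_l(\phi).$$
The product of the two martingales starts at $F(C)\nu_l(\phi)$, and at each step its expectation grows by the expected conditional covariance. Since $1+\sum_{j<l}\Gamma_j/K_j=\Gamma_l$, we obtain (5).

For (6), use $0\le\psi_C\le1$ in the same computation to get
$$\operatorname{Var}\big(\lambda_l^*(\psi_C)\mid\mathcal F_l\big)\le\frac1{K_l}\sum_{\tau\in X\times Y}\lambda_l(\chi_\tau)\,\lambda_l(\chi_\tau\psi_C).$$
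We have $\pi_\tau\le F(C)$ for $\tau\in X\times Y$. By (5), the right side therefore has expectation at most $\Gamma_lF(C)^2/K_l$. Adding $\mathbb E[\lambda_l(\psi_C)^2]\le\Gamma_lF(C)^2$ gives the bound $\Gamma_{l+1}F(C)^2$. ∎

**Effectiveness.** Run PW-Sampling independently $J=\lceil8e\ln(32N^2)\rceil$ times, and let $\hat\nu_j$ be the average of the measures $\lambda_j^*$. We call $(\hat\nu_j)_j$ the *table* and its weighted states *entries*. Put $\hat F(C)=\hat\nu_j(\psi_C)$ and $\hat\pi_\tau=\hat\nu_j(\chi_\tau)$. By (4), $\mathbb E\hat F(C)=F(C)$. In particular, $\hat F(C)=0$ whenever $F(C)=0$.

**Lemma 3.3.** *Let $\mathcal G$ be the event that $\hat\pi_\tau\ge\pi_\tau/2$ for all pairs $\tau$ in all levels. Then $\Pr[\mathcal G]\ge31/32$. For every query $C$ with $F(C)>0$, we have $\hat F(C)>0$ on $\mathcal G$, and*
$$\mathbb E\big[\mathbf 1_{\mathcal G}\,F(C)/\hat F(C)\big]\le3.$$

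*Proof.* Write $F=F(C)$ and $\hat F=\hat F(C)$. Use (6) and the inequality $e^{-x}\le1-x+x^2/2$ for $x\ge0$. With $t=1/(2eF)$, Markov's inequality gives
$$\Pr[\hat F\le F/2]\le\exp\big(J(tF/2-tF+et^2F^2/2)\big)=e^{-J/(8e)}\le\frac1{32N^2}.$$
A union bound over at most $N^2$ pairs gives the first claim. On $\mathcal G$,
$$\hat F\ge\frac1{N^2}\sum_{\tau\in X\times Y}\hat\pi_\tau\ge\frac1{2N^2}\sum_{\tau\in X\times Y}\pi_\tau\ge\frac F{2N^2}.$$
Splitting according to whether $\hat F>F/2$ bounds the expectation by $2+2N^2/(32N^2)\le3$. ∎

This bound in expectation is all that Section 4 needs, so no union bound over the exponentially many queries is required.

**Time complexity.**

**Lemma 3.4.** *PW-Sampling takes $O(nwm)$ time. The table, including the masses $\hat\pi_\tau$ and an alias structure for the entries of each pair, is built in $O(nwm\log n)$ time.*

*Proof.* By Lemma 2.4, tabulating the type laws costs $O(\sum_jm_jn_{j+1}^2)=O(w^2m)$. Level $j$ has at most $K_jn_j^2$ samples, and each costs $O(n_j+m_j+n_{j+1})$ including its background. Here $m_H=n_{H+1}=0$. These samples create at most $K_jm_j^2$ records. Since $K_j\le2N/n_j$ and $m_j\le n_jn_{j+1}$, the level costs
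$$O\big(N(n_j^2+n_jm_j+n_jn_{j+1}+m_jn_{j+1})\big).$$
By (2), the sum over $j$ is $O(nwm)$. The table uses $J=O(\log n)$ runs. ∎

The first pass already gives a polynomial scheme.

**Corollary 3.5.** *MCA can be solved to the accuracy of Section 2.2 in time $O(knwm\,\epsilon^{-2}\log(2k/\delta))$. On rational inputs it has an FPRAS in the bit model.*

*Proof.* Fix $s$, and put $\tau=(s,f)$, $\pi=\pi_\tau$ and $\gamma=\mathbb E g_s$. The definition of $g_s$ gives
$$\gamma\le\pi\le k\gamma. \tag{7}$$
In one run, take the first sample $(\tau,A)$ at level $H$ and return $\lambda_H(\chi_\tau)/(|A|-1)$. Return $0$ if there is no such sample. Apply (4) and (5) with $\psi_C=\chi_\tau$ and with $\phi$ equal to $1/(|A|-1)$ on states with pair $\tau$ and to zero elsewhere. The returned value has mean $\gamma$ and second moment at most $e\pi\gamma\le ek\gamma^2$. A median of means over $O(k\epsilon^{-2}\log(2k/\delta))$ runs, shared by all seeds and multiplied by $Z$, therefore suffices.

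On rational inputs, the law of each $P_z$ has a common denominator $d_z$ of polynomial bit length. Every mass is an integer multiple of $1/(\prod_jK_j\prod_zd_z)$ and is at most $\prod_jn_j^2$. So all numbers have polynomial length. Every random choice is from an explicit finite rational distribution, which fair coins simulate with exponentially small error in polynomial time. ∎

## 4 Approximation in Worst-Case Polynomial Time

In Corollary 3.5, the factor $k/\epsilon^2$ multiplies the whole cost of PW-Sampling. This section separates the two.

### 4.1 The PW-App Algorithm

**Guided branching.** Fix a seed $s$. Keep the notation $\gamma$ and $\pi$ from (7), and put $\hat\pi=\hat\pi_{(s,f)}$.

A *suffix* $\eta$ at level $j$ specifies all parent sets in levels $j,\dots,H-1$. It determines the query
$$C(\eta)=\big(\{u\in V_j:u\leadsto\{s\}\},\ \{u\in V_j:u\leadsto\{f\}\}\big).$$
Let $\eta_j$ be a random suffix with its natural law. Put $C_j=C(\eta_j)$ and $\varphi_j(\eta)=\mathbb E[g_s\mid\eta_j=\eta]$. Since $A_j$ is independent of $\eta_j$, we have $F(C_j)=\Pr[s,f\in A_H\mid\eta_j]$. Hence
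$$0\le\varphi_j(\eta_j)\le F(C_j)\qquad\text{and}\qquad\mathbb E F(C_j)=\pi. \tag{8}$$

We generate suffixes at a rate proportional to their probability times $\hat F$, and compensate with random weights whose mean is proportional to $1/\hat F$. Put $\ell_0=N$, and $\ell_j=n_{j-1}+n_j+n_{j+1}$ for $1\le j<H$. Let $L=\sum_{j<H}\ell_j\le4N$. When $\hat\pi>0$, set
$$\theta_j=\frac{3072\,k}{\epsilon^2\hat\pi}\cdot\frac L{\ell_j}.$$

> **Algorithm 2: GuidedBranching($s$)**
>
> 1. If $\hat\pi=0$, return $0$. Otherwise create one particle at level $H$, with the empty suffix and weight $1$.
> 2. For $j=H-1,\dots,0$, and independently for each particle $(\eta,\zeta)$ at level $j+1$ with suffix $\eta$ and weight $\zeta$:
>    - For each extension $\eta'$ of $\eta$ to level $j$, create an independent Poisson number of children with suffix $\eta'$. The mean is $\zeta\Pr[\eta'\mid\eta]\,\theta_j\hat F(C(\eta'))$.
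>    - Give each such child an independent exponential weight of rate $\theta_j\hat F(C(\eta'))$.
> 3. Return $\hat\gamma=\sum\zeta\,g_s(\eta)$, summed over the particles $(\eta,\zeta)$ at level $0$.

Lemma 4.2 below implements Step 2 without listing the extensions and without evaluating $\hat F$.

> **Algorithm 3: PW-App**
>
> 1. Repeat independently $2\lceil4\ln(k/\delta)\rceil+1$ times:
>    - Build a table.
>    - For each $s\in S_T$, run GuidedBranching($s$). If the call exceeds $16c_0kn^2/\epsilon^2$ operations, stop it and record $0$.
> 2. For each $s$, return $Z$ times the median of its recorded values.

Here $c_0$ is the absolute constant in (10) below.

### 4.2 Theoretical Analysis

In the next lemma the table is fixed, and terms with $F(C_j)=0$ are read as zero.

**Lemma 4.1.** *Suppose $\gamma>0$ and the table satisfies $\mathcal G$. Then GuidedBranching, run without a time limit, has $\mathbb E\hat\gamma=\gamma$ and*
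$$\operatorname{Var}\hat\gamma\le\sum_{j<H}\frac2{\theta_j}\,\mathbb E\Big[\varphi_j(\eta_j)\frac{F(C_j)}{\hat F(C_j)}\Big].$$
*The expected number of particles at level $j<H$ is $\theta_j\,\mathbb E\hat F(C_j)$.*

*Proof.* Call a suffix $\eta$ *useful* if it has positive probability and $F(C(\eta))>0$. The restriction of a useful suffix to a later level is useful, because $F(C(\eta))$ is the conditional probability of $s,f\in A_H$. On $\mathcal G$, the functions $F$ and $\hat F$ vanish on the same queries. So particles occupy only useful suffixes. By (8), the other suffixes contribute nothing to $\gamma$.

Fix a particle $(\eta,\zeta)$ and a useful extension $\eta'$, and put $d=\theta_j\hat F(C(\eta'))$. The total weight of its children at $\eta'$ is a Poisson sum of exponential variables with first moment $1/d$ and second moment $2/d^2$. This total has
$$\text{mean }\ \zeta\Pr[\eta'\mid\eta]\qquad\text{and variance }\ 2\zeta\Pr[\eta'\mid\eta]/d. \tag{9}$$
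By induction from level $H$, the expected total weight on each useful suffix equals its probability. Summing the Poisson means now gives the particle count.

Let $W_j=\sum\zeta\varphi_j(\eta)$, summed over the particles at level $j$. By (9) and the tower property, $W_H,\dots,W_0$ is a martingale with $W_H=\gamma$ and $W_0=\hat\gamma$. Given level $j+1$, the totals in (9) are independent over particles and extensions. The step to level $j$ therefore has expected conditional variance
$$\frac2{\theta_j}\,\mathbb E\big[\varphi_j(\eta_j)^2/\hat F(C_j)\big].$$
Sum over $j$ and apply (8). ∎

**Lemma 4.2.** *For any table, GuidedBranching can be implemented in expected time $O\big(N^2+\sum_{j<H}\ell_j^2\,\mathbb E N_j\big)$, where $N_j$ is the number of particles at level $j$.*

*Proof.* We first give a test that accepts with probability $\psi_C$, and then use it to thin Poisson processes.

*The test.* Let $C=(X,Y)$ be a query at level $j$, and let $(\tau,A)$ be an entry with $\tau=(u,v)\in X\times Y$. Probe independent uniform nodes of $V_j$ until one lies in $A\cap X$. Then probe afresh until one lies in $A\cap Y$. Accept if the two nodes found are $u$ and $v$, in this order. The acceptance probability is $\psi_C(\tau,A)$, and the expected number of probes is
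$$\frac{n_j}{|A\cap X|}+\frac{n_j}{|A\cap Y|}\le2n_j^2\,\psi_C(\tau,A).$$
Thus, for any distribution of inputs, the expected cost of a test is $O(n_j^2)$ times its acceptance probability.

*Drawing a weight.* Consider a particle at level $j$ with query $C=(X,Y)$. In $O(n_j^2)$ time, build an alias structure on $X\times Y$ with weights $\hat\pi_\tau$. Generate proposals at the times of a Poisson process of rate $\theta_j\sum_{\tau\in X\times Y}\hat\pi_\tau$. Each proposal draws a pair from this structure, draws one of its entries by mass, and applies the test.

Accepted proposals form a Poisson process of rate $\theta_j\hat F(C)$. The time of the first acceptance is therefore the required weight. By Wald's identity, finding it costs $O(n_j^2)$ in expectation.

*Drawing children.* Consider a particle $(\eta,\zeta)$ at level $j+1$. The types of the nodes of $V_j$ with respect to $C(\eta)$ are independent, and they determine the query $(X',Y')$ of an extension. Compute their laws by Lemma 2.4. Then compute $\alpha_\tau=\Pr[\tau\in X'\times Y'\mid\eta]$ for all $\tau\in V_j\times V_j$, and build an alias structure with weights $\hat\pi_\tau\alpha_\tau$. This takes $O(m_j+n_j^2)$ time.

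Run a Poisson process of rate $\theta_j\sum_\tau\hat\pi_\tau\alpha_\tau$ for time $\zeta$. Each proposal draws $\tau=(u,v)$ from this structure, an entry $(\tau,A)$ by mass, and an extension $\eta'$ conditioned on $\tau\in X'\times Y'$. It then applies the test to $C(\eta')$ and $(\tau,A)$. The numbers of accepted copies of the extensions are independent Poisson variables with means
$$\zeta\,\theta_j\Pr[\eta'\mid\eta]\sum_{\tau,A}\hat\nu_j(\tau,A)\,\psi_{C(\eta')}(\tau,A),$$
as Algorithm 2 requires.

The extension is drawn lazily. The conditioning affects only $u$ and $v$ and preserves independence between nodes. So the type of a node can be drawn in constant time when it is first probed, and stored with the number of the current proposal. Only after acceptance do we draw the remaining types, and then all parent sets given their types, in $O(n_j+m_j)$ time. Apart from the setup, the expected cost is $O(n_j^2+m_j)$ times the expected number of children.

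*Total cost.* A particle stores the parent sets of its own level, its query, and a pointer to the particle that created it. By (2), each particle at a level $1\le j<H$ is charged
$$O(n_j^2+m_j+n_{j-1}^2+m_{j-1})=O(\ell_j^2).$$
At level $0$, one graph search evaluates $g_s$ in $O(N^2)=O(\ell_0^2)$ time. The initial particle costs $O(N^2)$. ∎

**Approximation guarantee and time complexity.** We can now prove the main theorem.

**Theorem 4.3.** *Consider any MCA instance with $\Pr[\mathcal T]>0$, and any $\epsilon,\delta\in(0,1)$. PW-App returns estimates satisfying*
$$\Pr\big[(1-\epsilon)\mu_s\le\hat\mu_s\le(1+\epsilon)\mu_s\ \text{ for all }s\in S_T\big]\ge1-\delta.$$
*Its worst-case number of unit-cost operations is*
$$O\Big(\big(nwm\log n+k^2n^2\epsilon^{-2}\big)\log\frac{2k}\delta\Big).$$
*If $\mu_s=0$, then $\hat\mu_s=0$ with probability one.*

*Proof.* The time bound follows from Lemma 3.4 and the time limit on each call. If $\mu_s=0$, then $\pi=0$ by (7). Hence $\hat\pi=0$, and every call for $s$ returns zero.

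Now suppose $\gamma>0$. We show that one repetition fails for $s$ with probability less than $1/4$. Expectations now include the randomness of the table.

*The time limit.* On $\mathcal G$ we have $\theta_j\le6144\,kL/(\epsilon^2\pi\ell_j)$. The table is unbiased, so (8) gives $\mathbb E\hat F(C_j)=\pi$. By Lemma 4.1,
$$\mathbb E[\mathbf 1_{\mathcal G}N_j]\le\frac{6144\,kL}{\epsilon^2\ell_j}.$$
By Lemma 4.2, the time of an unrestricted call satisfies
$$\mathbb E[\mathbf 1_{\mathcal G}\cdot\text{time}]=O(N^2+kL^2/\epsilon^2)\le c_0kn^2/\epsilon^2 \tag{10}$$
for an absolute constant $c_0$. So the probability that $\mathcal G$ holds and the call is stopped is at most $1/16$.

*The error.* Let $\mathcal G'=\mathcal G\cap\{\hat\pi\le32\pi\}$. By Lemma 3.3 and Markov's inequality, $\Pr[\mathcal G']\ge15/16$. On $\mathcal G'$, inequality (7) gives
$$\frac1{\theta_j}\le\frac{\epsilon^2\gamma}{96}\cdot\frac{\ell_j}L.$$
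Insert this into Lemma 4.1 and average over the table, applying Lemma 3.3 to each fixed value of $\eta_j$. Since $\mathbb E\varphi_j(\eta_j)=\gamma$, the unrestricted output satisfies
$$\mathbb E\big[\mathbf 1_{\mathcal G'}(\hat\gamma-\gamma)^2\big]\le\sum_{j<H}2\cdot\frac{\epsilon^2\gamma\,\ell_j}{96L}\cdot3\gamma=\frac{\epsilon^2\gamma^2}{16}.$$
So the probability that $\mathcal G'$ holds and $|\hat\gamma-\gamma|>\epsilon\gamma$ is at most $1/16$.

One repetition thus fails for $s$ with probability at most $3/16$. There are at least $8\ln(k/\delta)$ independent repetitions, so by Hoeffding's inequality the median fails with probability at most $\delta/k$. A union bound over the seeds and Lemma 2.3 complete the proof. ∎

**Remark.** The proof uses the equal-share rule only through the bounds $1/k\le g_s\le1$ on the event $s,f\in A_H$, and through the cost of evaluating $g_s$. Consider any rule that gives each seed in $M_\omega(v)$ a share in $[1/\kappa,1]$, for a known $\kappa$, and gives the other seeds nothing. Suppose the share depends only on the seed and the set $M_\omega(v)$, and is computable in $O(n^2)$ time. Replacing $k$ by $\kappa$ in $\theta_j$ and in the time limit gives Theorem 4.3 with $k\kappa$ in place of $k^2$. This covers shares proportional to positive seed weights whose ratios are at most $r$, with $\kappa=kr$.

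## 5 Comparison with VG-App

**An exponential separation.** The dependence on $B$ in (1) is a property of VG-App itself, and a sharper analysis cannot make its running time polynomial.

**Proposition 5.1.** *For every $h\ge1$ there is an instance with $3h+1$ nodes, two truth seeds, fair tie-breaking and inverse-in-degree edge probabilities, on which VG-App draws at least $(3/2)^h$ cascades in expectation.*

*Proof.* Take three directed paths $x_0,\dots,x_h$, and $y_0,\dots,y_{h-1}$, and $z_0,\dots,z_{h-1}$. Add the edges $\langle y_{i-1},x_i\rangle$ for $1\le i\le h$, and the edge $\langle z_{h-1},x_h\rangle$. Let $S_T=\{x_0,y_0\}$ and $S_M=\{z_0\}$. In the observation, timestamps equal subscripts, the nodes $z_i$ adopt $M$, and all other nodes adopt $T$.

Only $x_h$ can yield credit. The seed $x_0$ earns credit with positive probability, but only if all $h$ edges of its path are live. By Lemma 2.1 these edges are independent. Each has posterior probability $2/3$, except the last, which has $3/5$. VG-App cannot stop before it samples a positive contribution for $x_0$, and each cascade gives one with probability at most $(2/3)^h$. ∎

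On these instances $w=3$ and $m=O(n)$, so PW-App takes $O(n^2(\log n+\epsilon^{-2})\log(2/\delta))$ time.

**Instances with large contributions.** Direct sampling is preferable when $B$ is small, and the two approaches can be combined without knowing $B$.

The bound $b_s$ of [1] is a sum over the non-seeds that are reachable in $G[\mathcal T]$ both from $S_M$ and, through $T$-nodes, from $s$. Each such node adds $\Delta$ if it adopted $T$, and $\Lambda$ otherwise. All $b_s$ are computed in $O(km)$ time. Seeds with $b_s=0$ have contribution zero and are omitted from the maximum defining $B$. We allow $B=\infty$, and set $B=1$ if no seed remains.

**Corollary 5.2.** *There is an algorithm with the accuracy guarantee and worst-case time bound of Theorem 4.3 whose expected time is also*
$$O\big(km+mB\epsilon^{-2}\log(2k/\delta)\big).$$

*Proof.* Draw a cascade by Lemma 2.1 and a uniformly random order of $S_T$. Give the whole reward of each $v\in R_\omega$ to the first seed of $M_\omega(v)$, if that set is nonempty. Propagating minimum ranks in timestamp order does this in $O(m)$ time. The credit of $s$ lies in $[0,b_s]$ and has mean $\mu_s$.

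We use the stopping rule theorem of [13]. Given independent, identically distributed variables in $[0,1]$ with positive mean, let $N'$ be the first index at which their sum reaches
$$\Upsilon=1+4(e-2)(1+\epsilon)\epsilon^{-2}\ln(2/\delta').$$
Then $\Upsilon/N'$ is an $(\epsilon,\delta')$-estimate of the mean. Apply this to each seed's credit divided by $b_s$, with $\delta'=\delta/(2k)$, sharing the cascades among the seeds.

Suppose $B<\infty$. By the Chernoff bound, a block of $\lceil4B\Upsilon\rceil$ cascades gives a fixed seed a sum below $\Upsilon$ with probability at most $e^{-9\Upsilon/8}\le1/(2k)$. Each block therefore finishes all seeds with probability at least $1/2$, and the expected sampling time is $O(mB\Upsilon)$.

Alternate the steps of this procedure with those of PW-App, run with failure probability $\delta/2$. Return the output of whichever finishes first. The two failure probabilities sum to at most $\delta$, and both time bounds hold. ∎

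Since $\log(2k/\delta)\le k\log(2/\delta)$, this expected time never exceeds (1) by more than a constant factor. In the term that depends on $B$, the factor $k$ is reduced to at most $O(\log 2k)$.

## 6 Related Work

*Contribution analysis.* The MCA problem, its Shapley interpretation and the factorization in Lemma 2.1 are due to Wang et al. [1]. Zhu et al. [3] earlier gave a randomized approximation scheme for a single observed campaign. In that problem a seed needs no second path from a competitor to earn credit, so Challenge I does not arise. Shen, Gilad and Roy [4] study attribution before the diffusion, with independent edges. The idea of expressing Shapley values through reverse reachable sets [6] comes from Chen and Teng [5] and is also used in [4]. Lemma 2.3 adapts it to the posterior of two campaigns. The random order in Corollary 5.2 is standard permutation sampling [18].

*Approximate counting.* Reusing samples stored at the states of a layered structure goes back to the FPRAS of Arenas et al. for nondeterministic automata [7]. Meel and de Colnet [8] made that approach much faster, and Feng and Guo [10] developed it for two-terminal reliability in acyclic graphs. Feng, Fu and Guo [11] approximate two-terminal reliability in general directed graphs in time $\tilde O(nm\epsilon^{-2})$. Chen and Liu [19] also treat disjoint linkages. These reliability results are stated for independent edges and do not involve shared credit.

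The closest precedents for Section 3 are the prediction martingale of [11] and the unbiased list estimator of Vatsa and Eiers [9]. The second-moment bound in [9] has the same product form as our $\Gamma_l$. Lemma 3.1 plays the role of the injection lemma that [9] attributes to Meel and de Colnet. After our Lemma 2.3, an automaton on pairs of nodes should offer another route to some polynomial bound through these general schemes. In their bounds, however, $\epsilon^{-2}$ multiplies the whole running time. Our first pass advances a full level of dependent edges at once and serves all seeds, and our second pass removes $\epsilon$ from its cost.

*Particle methods.* Section 4 draws on particle filters with approximate guides and random weights [15], on Poisson resampling [16], and on waiting times of thinned Poisson processes [17]. The test in Lemma 4.2 is a two-set version of the self-adjusting method of Karp, Luby and Madras [12]. What we add is a guide that can be built in polynomial time for every MCA instance, with variance and cost bounds that do not depend on the edge probabilities.

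## 7 Conclusion and Future Work

With fully observed campaigns and timestamps, every mitigation contribution can be approximated to relative error in worst-case polynomial time, for arbitrary edge and tie-breaking probabilities. Our results are theoretical, and we report no experiments. The table can take cubic time on wide sparse graphs, so the main open question is whether a nearly linear worst-case bound holds for a fixed number of seeds. It would also be useful to know whether an FPRAS exists when some timestamps are missing.
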